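# Sharp Slack Thresholds for Resource Sharing with k-Median

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much slack lexicographic clustering needs when resource sharing is ranked above k-median. A node is satisfied if its cluster contains $\gamma$ of its neighbors. An algorithm must satisfy a $\delta$ fraction of the optimal number of nodes, at a cost within a factor $\alpha$ of the lexicographic optimum. For $\gamma=1$, every fixed $\delta<1-1/e$ admits $\alpha=11$ in polynomial time, while every $\delta>1-1/e$ makes $\alpha=n^{1-\varepsilon}$ NP-hard. For $\gamma=2$, the threshold is $1-3/e^2$. Below it we obtain $\alpha=O(\log k)$, and a constant in fixed-dimensional Euclidean space. As $\gamma$ grows, the threshold is $1/2+\Theta(\gamma^{-1/2})$, assuming P $\ne$ NP. All lower bounds hold on the line with a constant number of clusters.

## 1 Introduction

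In cache placement and ride sharing, a node benefits from its cluster only if some of its partners are there too. Galhotra et al. [2019] call this objective *resource sharing* and rank it above a distance objective. Their model gives each objective a multiplicative *slack*, so that a loss on the first can buy a gain on the second. Their algorithm, Zeus, groups the nodes into the stars of a cheap edge cover and keeps each star in one cluster. They analyze it for k-center. Their appendix proposes the same step for k-median, and also a version in which a node needs $\gamma$ neighbors. It gives no guarantee for either.

The k-median objective behaves poorly under this step. Take $k=2$, and place $N$ commuters at coordinate 0 and $N$ at coordinate 1. A driver at $1/2$ is adjacent to all of them, and a driver at 2 is adjacent to those at 1. Giving each group its own driver satisfies everyone at cost $3/2$. The cheapest edge cover instead attaches all but one commuter to the first driver, and keeping that star together costs at least $N-1$. We ask whether another algorithm can avoid this loss, and how much slack on resource sharing it needs to do so.

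Existing results on constrained k-median do not answer the question. When the constraint pairs nodes off, as in fairlet decompositions, a constant factor is possible [Chierichetti et al., 2017]. When clusters must be disjoint and connected, the factor $n^{1-\varepsilon}$ is NP-hard even for $k=2$ [Eube et al., 2025]; see also [Chatterjee et al., 2026]. That lower bound is the closest one to ours. It concerns a stronger constraint, which must hold without exception.

We show that the dependence on the slack is a jump, and we locate it. In the table, $\delta$ is the slack on resource sharing and $\alpha$ is the slack on k-median. The parameters $\gamma,\delta,\varepsilon$ are fixed, and $C$ is an absolute constant.

| Demand | Achievable in polynomial time | $\alpha=n^{1-\varepsilon}$ is NP-hard |
|---|---|---|
| $\gamma=1$ | $\delta<1-1/e$ with $\alpha=11$ | $\delta>1-1/e$ |
| $\gamma=2$ | $\delta<1-3/e^2$ with $\alpha=O(\log k)$ | $\delta>1-3/e^2$ |
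| any $\gamma$ | $\delta\le \frac12+\frac1{9\sqrt\gamma}$ with $\alpha=O(\log k)$ | $\delta>\frac12+\frac{C}{\sqrt\gamma}$ |

The factor $O(\log k)$ becomes a constant in fixed-dimensional Euclidean space. For $\gamma=1$ and $\delta>1-1/e$, the best slack on graphs of maximum degree $\Delta$ is $\Theta(\Delta)$ unless P = NP.

The lower bounds pass through an allocation problem. For $\gamma=1$ this is welfare maximization with coverage valuations, whose threshold $1-1/e$ is known [Khot et al., 2008; Vondrák, 2008; Feige and Vondrák, 2010]. What is new for $\gamma=1$ is that the same constant governs the approximability of the clustering cost. The matching algorithm must handle nodes that both give and receive help and that pay to move. For $\gamma\ge2$, the payoff "at least $\gamma$ neighbors" is not concave, so the tight results on multi-coverage and concave coverage [Barman et al., 2020; 2021] do not apply. We combine their gadget, which extends that of Feige [1998], with smooth label cover [Khot, 2002]. For large $\gamma$ we amplify 2-2 set splitting, the starting point used for discrepancy by Charikar et al. [2011].

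The paper proceeds by (i) formulating the problem (Section 2); (ii) giving deterministic algorithms and their slack guarantees (Section 3); and (iii) proving the lower bounds (Section 4).

## 2 Problem Formulation

An instance consists of a simple graph $(V,E)$ on $n$ nodes, a metric $d$ on $V$, and an integer $k\ge2$. Distinct nodes may be at distance zero. We write $N(u)$ for the set of neighbors of $u$ in $E$. A *clustering* is a partition $\mathcal C$ of $V$ into at most $k$ parts. Its k-median *cost* is
$$o_{kM}(\mathcal C)=\sum_{C\in\mathcal C}\ \min_{c\in V}\sum_{u\in C}d(u,c).$$

**Definition 1 (Resource sharing).** Fix an integer $\gamma\ge1$. A node is *satisfied* if at least $\gamma$ of its neighbors lie in its cluster. The objective $o_{RS}(\mathcal C)$ is the fraction of nodes that are satisfied.

Let $D$ be the set of nodes of degree at least $\gamma$, and assume $D\neq\emptyset$. No node outside $D$ can be satisfied, and a single cluster satisfies all of $D$. Hence the lexicographic optimum for the order $\langle RS,kM\rangle$ is a cheapest clustering that satisfies all of $D$. We denote its cost by $OPT$.

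**Definition 2 (Slack).** A clustering has *slack* $\langle\delta,\alpha\rangle$ if it satisfies at least $\delta|D|$ nodes and costs at most $\alpha\cdot OPT$. An algorithm achieves this slack if it returns such a clustering on every instance.

This is the validity condition of Galhotra et al. [2019] for these two objectives. The thresholds are expressed through Poisson tails. Let
$$f_\gamma(\lambda)=\Pr[\mathrm{Poi}(\lambda)\ge\gamma],\qquad \theta_\gamma=f_\gamma(\gamma),\qquad \hat\theta_\gamma=\hat f_\gamma(\gamma),$$
where $\hat f_\gamma$ is the least concave majorant of $f_\gamma$ on $[0,\infty)$. They have the following properties.

- $\hat\theta_1=\theta_1=1-1/e$, because $f_1$ is concave.
- $\hat\theta_2=\theta_2=1-3/e^2$. Indeed, $f_2(\lambda)=1-e^{-\lambda}(1+\lambda)$ is convex on $[0,1]$ and concave on $[1,\infty)$. Its tangent at $\lambda=2$ lies above it on $[1,\infty)$ and has value $1-7/e^2>0=f_2(0)$ at 0. So the tangent lies above $f_2$ everywhere.
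- $\theta_\gamma\ge\frac12+\frac1{3e\sqrt\gamma}>\frac12+\frac1{9\sqrt\gamma}$. This follows from $\gamma!\le e\,\gamma^{\gamma+1/2}e^{-\gamma}$ and Ramanujan's estimate $\theta_\gamma\ge\frac12+\frac13e^{-\gamma}\gamma^\gamma/\gamma!$ [Watson, 1929].

## 3 Solution Approach

Our algorithms first choose the centers without looking at $E$. Let $S\subseteq V$, with $|S|\le k$, be a $\rho$-approximate solution to ordinary k-median. We discard duplicates, so that the centers are at positive distances from each other. Let $s(v)$ be a center nearest to $v$. An *assignment* $\sigma:V\to S$ defines a clustering of cost at most $\mathrm{cost}(\sigma)=\sum_v d(v,\sigma(v))$.

The first lemma is standard for constraints that survive the merging of clusters; see, for example, [Bera et al., 2019].

**Lemma 1.** *Some assignment $\sigma^*$ satisfies all of $D$ and has cost $B^*\le(\rho+2)\,OPT$.*

*Proof.* Assign each cluster of the lexicographic optimum, with center $c$, to $s(c)$. This only merges clusters, so all of $D$ stays satisfied. A node $v$ of the cluster pays
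$$d(v,s(c))\le d(v,c)+d(c,s(v))\le 2d(v,c)+d(v,S).$$
Sum over $v$ and use $\sum_v d(v,S)\le\rho\,OPT$. ∎

### 3.1 One Neighbor

Let $\gamma=1$. Suppose that each node proposes a center, and that some nodes wish to join the proposal of a neighbor. These wishes can conflict, since the neighbor may itself wish to leave. The next lemma resolves all conflicts at no extra cost. Like Zeus it forms stars, but it does so after the proposals are known.

**Lemma 2.** *Let $X_v\in S$ be given for each $v\in V$, and let $g(u)\in N(u)$ be given for each $u$ in a set $T\subseteq D$. Put $r_u=d(u,X_{g(u)})$. In polynomial time one can find an assignment that satisfies all of $T$ and costs at most*
$$\sum_{v\in V}d(v,X_v)+\sum_{u\in T}r_u. \tag{1}$$

*Proof.* The arcs $u\to g(u)$ form a loopless digraph with out-degrees at most one, so its cycles are disjoint. On each cycle, choose a node $b$ with the smallest $r_b$, and delete the cycle arc $a\to b$ that enters it. What remains is a forest with arcs directed toward the roots.

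Working up from the leaves, call a node a *hub* if it has a child that is not a hub. Call a node a *follower* if it is neither a hub nor a root. The parent of every follower is a hub. Assign each follower $u$ to $X_{g(u)}$. Assign each hub $v$, and each root $v\notin T$, to $X_v$. All hubs and followers are now satisfied, and each assigned node has used one of its own terms in (1).

An unassigned node is a root $a\in T$ that is not a hub. It comes from a deleted arc $a\to b$, and $b$ has already been assigned. Put $a$ in the cluster of $b$, which satisfies $a$. If $b$ is a hub, then $a$ pays $r_a$. Otherwise $b$ is a follower, and $a$ pays
$$d(a,X_{g(b)})\le r_a+d(b,X_b)+r_b\le r_a+d(b,X_b)+r_{g(b)},$$
because $g(b)$ lies on the same cycle. The term $d(b,X_b)$ is unused since $b$ is a follower. The term $r_{g(b)}$ is unused since $g(b)$ is a hub. Different cycles use different terms. ∎

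The proposals come from a linear program. Fix $\delta<1-1/e$ and rational constants $\eta>0$ and $0<\varepsilon\le1-1/e-\delta$. Put $\tau=\varepsilon\eta^2/2$. For each $u\in D$, fix a neighbor $h(u)$ with $\sigma^*(h(u))=\sigma^*(u)$. Define the *load* of $v$ as
$$\ell(v)=d(v,\sigma^*(v))+\sum_{u:\,h(u)=v}d(u,\sigma^*(v)).$$
The loads sum to at most $2B^*$.

We guess a number $B\in[2B^*,2(1+\eta)B^*]$, the set $Q$ of nodes with load above $\tau B$, and the restriction of $\sigma^*$ to $Q$. Since $|Q|\le1/\tau$, there are polynomially many guesses. This is the usual partial enumeration for knapsack constraints [Chekuri et al., 2010].

In the program below, $x_{vi}$ means that $v$ proposes $i\in S$, and $z_{uvi}$ means that $u$ joins its neighbor $v$ at $i$. We abbreviate $y_{vi}=d(v,i)\,x_{vi}+\sum_{u\in N(v)}d(u,i)\,z_{uvi}$.
$$
\begin{aligned}
&\textstyle\sum_i x_{vi}=1,\quad x_{vi}\ge0 && (v\in V),\\
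&\textstyle\sum_{v\in N(u)}\sum_i z_{uvi}=1,\quad 0\le z_{uvi}\le x_{vi} && (u\in D),\\
&\textstyle\sum_{v,i}y_{vi}\le B,\\
&y_{vi}\le\tau B\,x_{vi} && (v\notin Q,\ i\in S),\\
&x_{v,\sigma^*(v)}=1 && (v\in Q).
\end{aligned}\tag{2}
$$
For the correct guess, $\sigma^*$ and $h$ give a feasible solution.

> **Algorithm 1** (run for each guess)
> 1. Solve (2), and round $x$ to proposals $X_v$ as in the proof below.
> 2. For $u\in D$, let $g(u)\in N(u)$ minimize $r_u=d(u,X_{g(u)})$.
> 3. Let $T$ consist of the $\lceil\delta|D|\rceil$ nodes with the smallest $r_u$.
> 4. Return the assignment given by Lemma 2.

**Theorem 1.** *Let $\gamma=1$. Given a $\rho$-approximate k-median solution, slack $\langle\delta,\alpha\rangle$ is achievable in deterministic polynomial time for all fixed $0<\delta<1-1/e$ and $\alpha>2\rho+4$.*

*Proof.* We return the cheapest candidate that satisfies at least $\delta|D|$ nodes. Two degenerate cases need their own candidates. If $B^*=0$, then $\sigma^*$ is the nearest-center assignment, which we always try. If $|D|<2/\varepsilon$, we try every assignment of $D$ and send the other nodes, which are isolated, to their nearest centers. So assume that $B^*>0$, that $|D|\ge2/\varepsilon$, and that the guess is correct.

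Draw the $X_v$ independently with $\Pr[X_v=i]=x_{vi}$. Define
$$p_{uv}=\frac{z_{u,v,X_v}}{x_{v,X_v}},\qquad q_u=1-\prod_{v\in N(u)}(1-p_{uv}),\qquad Z=\frac1{|D|}\sum_{u\in D}q_u.$$
For fixed $u$, the $p_{uv}$ are independent, lie in $[0,1]$, and have expectations that sum to 1. Hence $\mathbb E\,q_u\ge1-1/e$.

Next let $K=\sum_vK_v$, where
$$K_v=\frac{y_{v,X_v}}{x_{v,X_v}}=d(v,X_v)+\sum_{u\in N(v)}p_{uv}\,d(u,X_v).$$
Then $\mathbb EK\le B$. The $K_v$ are independent. They are constant for $v\in Q$ and lie in $[0,\tau B]$ for $v\notin Q$. Thus $\mathrm{Var}\,K\le\tau B^2$, and
$$\Psi=Z-\frac{(K-\mathbb EK)^2}{(\eta B)^2}\qquad\text{has}\qquad \mathbb E\Psi\ge1-\frac1e-\frac\varepsilon2\ge\delta+\frac\varepsilon2.$$
By independence, the expectation of $\Psi$ can be computed after fixing any subset of the $X_v$. The method of conditional expectations therefore finds proposals with $\Psi\ge\delta+\varepsilon/2$. For these proposals $Z\ge\delta+\varepsilon/2$. Since $Z\le1$ and $\Psi\geq 0$, also $K\le(1+\eta)B$.

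We have $\sum_uq_u\ge\delta|D|+1\ge|T|$ and $0\le q_u\le1$. As $T$ holds the smallest values $r_u$,
$$\sum_{u\in T}r_u\le\sum_{u\in D}q_ur_u\le\sum_{u\in D}\sum_{v\in N(u)}p_{uv}\,d(u,X_v),$$
where the last step uses $q_u\le\sum_vp_{uv}$. So (1) is at most $K$. By Lemmas 1 and 2, the output satisfies $T$ and costs at most $2(1+\eta)^2(\rho+2)\,OPT$. It remains to choose $\eta$ small enough. ∎

Local search gives any $\rho>3$ [Arya et al., 2004], so $\alpha=11$ is achievable. The recent preprint [OpenAI, 2026] gives any $\rho>1+2/e$, which would lower this to $7.5$. In both cases the slack is independent of $\delta$, and only the running time grows as $\delta$ approaches $1-1/e$.

Lemma 2 also gives a guarantee when every node must be satisfied.

**Theorem 2.** *Let $\gamma=1$. On graphs of maximum degree $\Delta$, slack $\langle1,O(\Delta)\rangle$ is achievable in polynomial time.*

*Proof.* Apply Lemma 2 with $T=D$, with $X_v=s(v)$, and with $g(u)$ a nearest neighbor of $u$ in $E$. In the lexicographic optimum, each $u\in D$ shares a cluster with some neighbor. So $d(u,g(u))$ is at most the sum of the amounts that these two nodes pay there. A node is the neighbor of at most $\Delta$ others, which gives
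$$\sum_u d(u,g(u))\le(\Delta+1)\,OPT,\qquad \sum_ud(g(u),S)\le\Delta\rho\,OPT.$$
Since $r_u\le d(u,g(u))+d(g(u),S)$, expression (1) is at most $(\rho+1)(\Delta+1)\,OPT$. ∎

### 3.2 Several Neighbors

When $\gamma\ge2$, several neighbors must arrive at the same center. We arrange this by grouping nearby centers, and use two known facts.

**Region growing** [Garg et al., 1996]. Given weights $w_{ij}\ge0$ on pairs of points of $S$ and a number $\Lambda>0$, one can find in polynomial time a partition of $S$ into parts of diameter at most $\Lambda$ such that the separated pairs have total weight at most $\frac\beta\Lambda\sum_{i,j}w_{ij}d(i,j)$, where $\beta=O(\log k)$.

For points given in $\mathbb R^q$ with $q$ fixed, one may take $\beta=q^{3/2}$. A randomly shifted grid of side $\Lambda/q$ meets the bound in expectation, and its shifts induce at most $(k+1)^q$ different partitions, all of which can be tried.

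**Poisson comparison.** If $Y$ is a sum of independent Bernoulli variables and $\mathbb EY\ge\gamma$, then
$$\Pr[Y\ge\gamma]\ge\theta_\gamma. \tag{3}$$
Indeed, Hoeffding [1956] shows that for integers $c\le\mathbb EY-1$, the probability $\Pr[Y\le c]$ is at most its value for the binomial distribution with the same mean and number of trials. Take $c=\gamma-1$, add trials of probability zero, and pass to the Poisson limit.

> **Algorithm 2** (with parameter $\varepsilon$)
> 1. Minimize $B=\sum_{v,i}d(v,i)x_{vi}$ over $x\ge0$, subject to $\sum_ix_{vi}=1$ for $v\in V$, and $\sum_{v\in N(u)}x_{vi}\ge\gamma x_{ui}$ for $u\in D$, $i\in S$.
> 2. Partition $S$ with weights $w_{ij}=\sum_{u\in D:\,s(u)=i}x_{uj}$ and $\Lambda=4(\gamma+1)\beta B/(\varepsilon|D|)$. Let $P(u)$ be the part containing $s(u)$. Fix a representative in each part.
> 3. Round $x$ to proposals $X_v$ as in the proof below. Call $u\in D$ *good* if $u$ and at least $\gamma$ of its neighbors propose centers in $P(u)$.
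> 4. Mark each good node and $\gamma$ such neighbors of it. Assign each marked node $v$ to the representative of the part containing $X_v$, and each unmarked node $v$ to $X_v$.

**Theorem 3.** *For every $\gamma\ge1$ and rational $0<\varepsilon<\theta_\gamma$, Algorithm 2 achieves slack $\langle\theta_\gamma-\varepsilon,\ O(\gamma^2\beta/\varepsilon)\rangle$ in deterministic polynomial time. Here $\beta=O(\log k)$ in general, and $\beta=O(1)$ in fixed-dimensional Euclidean space.*

*Proof.* The assignment $\sigma^*$ is feasible in Step 1, so $B\le(\rho+2)\,OPT=O(OPT)$. If $B=0$, then $x$ is the nearest-center assignment and satisfies all of $D$, and we return it. Assume $B>0$.

Since $d(s(u),j)\le2d(u,j)$, we have $\sum_{i,j}w_{ij}d(i,j)\le2B$. Put $b_u=\sum_{j\notin P(u)}x_{uj}$. The sum $\sum_{u\in D}b_u$ is the weight of the separated pairs, so
$$\sum_{u\in D}b_u\le\frac{2\beta B}{\Lambda}=\frac{\varepsilon|D|}{2(\gamma+1)}.$$

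Draw the $X_v$ independently according to $x$. Let $Y_u$ count the neighbors of $u$ that propose a center in $P(u)$. Summing the constraints of $u$ over $i\in P(u)$ gives $\mathbb EY_u\ge\gamma(1-b_u)$. Add to $Y_u$ another $\gamma$ independent Bernoulli variables of mean $b_u$, and apply (3). The added variables all vanish except with probability at most $\gamma b_u$, so $\Pr[Y_u\ge\gamma]\ge\theta_\gamma-\gamma b_u$. Also $\Pr[X_u\notin P(u)]=b_u$. Hence the fraction $Z$ of good nodes in $D$ has $\mathbb EZ\ge\theta_\gamma-\varepsilon/2$.

Let $K=\sum_vd(v,X_v)$, so that $\mathbb EK=B$. Then $\Psi=Z-\varepsilon K/(2B)$ has expectation at least $\theta_\gamma-\varepsilon$. Its conditional expectations can be computed by dynamic programming over the neighbors of each node. We thus find proposals with $\Psi\ge\theta_\gamma-\varepsilon>0$. They have $Z\ge\theta_\gamma-\varepsilon$ and $K\le2B/\varepsilon$.

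Step 4 satisfies every good node. It marks at most $(\gamma+1)|D|$ nodes, and each marked node $v$ pays at most $d(v,X_v)+\Lambda$. The total cost is at most $2B/\varepsilon+4(\gamma+1)^2\beta B/\varepsilon$. ∎

In particular, $\delta=1/2$ can be achieved for every demand $\gamma$, with $\alpha=O(\gamma^{5/2}\log k)$.

## 4 Hardness Results

An *allocation instance* has $k\ge2$ sites, a set of $a$ helpers, and $m$ clients at each site. Clients and helpers form a bipartite graph without isolated helpers. A *placement* sends each helper to one site. It *serves* a client if at least $\gamma$ of the client's helpers are placed at the client's site. A placement is *perfect* if it serves every client and every helper is adjacent to a client at the site where it is placed.

We say that allocation is *$\theta$-hard* if, for some constant $k$, it is NP-hard to distinguish the following two cases.

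- **Yes:** there is a perfect placement.
- **No:** every placement serves at most a $\theta$ fraction of the clients.

### 4.1 From Allocation to Clustering

Many copies of a client make it expensive to move, while a helper stays cheap to move. This turns a constant gap in allocation into a polynomial gap in cost.

**Lemma 3.** *Suppose allocation is $\theta$-hard with $k$ sites, and let $\theta<\delta\le1$ and $0<\varepsilon<1$. Then achieving slack $\langle\delta,n^{1-\varepsilon}\rangle$ with $k$ clusters on the line is NP-hard.*

*If the hard allocation instances have degrees bounded by a constant $\Delta_0$, then there is $c>0$ such that, for all sufficiently large $\Delta$, achieving slack $\langle\delta,c\Delta\rangle$ on such instances of maximum degree at most $\Delta$ is NP-hard.*

*Proof.* Number the sites $1,\dots,k$. For each client of site $s$, put $N\ge\gamma$ copies at coordinate $s$, each adjacent to that client's helpers. Put all helpers at coordinate 1. There are $M=kmN$ client copies, and $n=M+a$.

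In the Yes case, form one cluster per site from its client copies and the helpers placed there. Every client copy is satisfied. Every helper is satisfied too, as its cluster holds $N\ge\gamma$ copies of an adjacent client. So $D=V$ and $OPT\le ka$. A clustering with slack $\langle\delta,\alpha\rangle$ then satisfies at least $\delta M$ nodes and costs at most $\alpha ka$.

In the No case, take any clustering that satisfies at least $\delta M$ nodes, and let $W$ be its cost. Fix an optimal center for each cluster. If some coordinate $s$ holds no center, then $W\ge mN=M/k$. Otherwise each coordinate holds the center of exactly one cluster, and the clusters of the helpers define a placement. A satisfied client copy either lies in the cluster of another site, and pays at least 1, or is a copy of a served client. Thus $\delta M\le a+W+\theta M$. In both cases,
$$W\ge\kappa M-a,\qquad\text{where }\kappa=\min\{1/k,\ \delta-\theta\}.$$

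If $\alpha\le\kappa mN/a-1$, then $\alpha ka\le\kappa M-ka<\kappa M-a$. An algorithm achieving slack $\langle\delta,\alpha\rangle$ would then distinguish the two cases.

For the first claim, let $t=km+a$, so that $n\le tN$. Choose $N=\max\{\gamma,\lceil(2t^2/\kappa)^{1/\varepsilon}\rceil\}$, which is polynomial in $t$. Then
$$n^{1-\varepsilon}+1\le2tN^{1-\varepsilon}\le\kappa N/t\le\kappa mN/a.$$

For the second claim, choose $N=\lfloor\Delta/\Delta_0\rfloor$. The maximum degree is at most $\Delta$. Since $a\le\Delta_0km$, we have $\kappa mN/a-1=\Omega(\Delta)$. ∎

### 4.2 The Poisson Threshold

A *label cover* instance is a biregular bipartite graph with sides $U$ and $W$, together with a map $\pi_e:\mathbb Z_L\to[R]$ for each edge $e$. A labeling $\ell$ satisfies $e=(v,w)$ if $\pi_e(\ell(v))=\ell(w)$. The instance is *$\eta$-smooth* if, for every $v\in U$ and all labels $p\ne p'$, at most an $\eta$ fraction of the edges $e$ at $v$ have $\pi_e(p)=\pi_e(p')$.

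For every $\eta>0$, it is NP-hard to distinguish $\eta$-smooth instances in which all edges can be satisfied from those in which at most an $\eta$ fraction can. Moreover, $L$, $R$ and the degrees are constants depending only on $\eta$ [Raz, 1998; Khot, 2002]. Appendix A recalls the derivation.

The reduction below uses the covering gadget of Barman et al. [2020; 2021]. It gives each site a shifted copy of the labels, as in hardness proofs for welfare maximization [Feige and Vondrák, 2010]. Smoothness prevents a placement from reaching the demand $\gamma$ with several helpers that are adjacent to the same clients.

**Lemma 4.** *For every $\gamma\ge1$ and $\xi>0$, allocation is $(\hat\theta_\gamma+\xi)$-hard on instances of constant degree.*

*Proof.* Choose an integer $h\ge\gamma$, then an integer $K$, and then $\eta>0$, so that
$$\frac{\gamma^2}h+\frac hK+2h^2K^2\eta\le\xi.$$
Take an $\eta$-smooth label cover instance as above.

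*Construction.* The sites are the elements of $\mathbb Z_L$. The helpers are the triples $(v,j,p)\in U\times[h]\times\mathbb Z_L$. There is one client for each choice of

- a site $s$;
- a vertex $w\in W$ and a sequence of edges $e_1,\dots,e_h$ at $w$, with repetition allowed, say $e_j=(v_j,w)$;
- a function $g$ from $[R]$ to the $\gamma$-element subsets of $[h]$.

This client belongs to site $s$. It is adjacent to the helper $(v_j,j,p+s)$ exactly when $j\in g(\pi_{e_j}(p))$. All sites have the same number of clients. The number of sites and all degrees are constant.

*Completeness.* Let $\ell$ satisfy all edges. Place the helper $(v,j,\ell(v)+s)$ at site $s$; this places every helper exactly once. A client of site $s$ is adjacent to $(v_j,j,\ell(v_j)+s)$ exactly when $j\in g(\ell(w))$. This holds for $\gamma$ indices $j$, so the client is served. The helper $(v,j,\ell(v)+s)$ is adjacent to every client of site $s$ with $v_j=v$ and $j\in g(\ell(w))$, and such clients exist. So the placement is perfect.

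*Soundness.* Suppose no labeling satisfies more than an $\eta$ fraction of the edges. Fix a placement, and define
$$A_s(v,j)=\{p:\ (v,j,p+s)\text{ is placed at }s\}.$$
Each helper is placed once, so $\sum_s|A_s(v,j)|=L$ for all $v$ and $j$.

Pick a client uniformly at random. Put $A_j=A_s(v_j,j)$ and $Z=\sum_j|A_j|$. The site $s$ is uniform and independent of the edges, so $\mathbb E|A_j|=1$ and $\mathbb EZ=h$. We bound three bad events, none of which depends on $g$.

1. *Some $|A_j|$ exceeds $K$.* By Markov's inequality, this has probability at most $h/K$.

2. *For some $j$, we have $|A_j|\le K$ and $\pi_{e_j}$ is not injective on $A_j$.* Given $s$ and $v_j$, the edge $e_j$ is uniform among the edges at $v_j$. By smoothness, this event has probability at most $hK^2\eta$.

3. *For some $j\ne j'$, we have $|A_j|,|A_{j'}|\le K$ and $\pi_{e_j}(A_j)\cap\pi_{e_{j'}}(A_{j'})\ne\emptyset$.* Fix $s,j,j'$, and let $\mu$ be the probability of this event for them. Label each $v\in U$ by a random element of $A_s(v,j)$. Label each $w\in W$ by $\pi_{e'}(p')$, where $e'=(v',w)$ is a random edge at $w$ and $p'$ is a random element of $A_s(v',j')$. Use an arbitrary label when the set is empty. In expectation this labeling satisfies at least a $\mu/K^2$ fraction of the edges, so $\mu\le K^2\eta$. The event therefore has probability at most $h^2K^2\eta$.

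Now fix $s,w,e_1,\dots,e_h$ so that no bad event occurs. The $Z$ labels $\pi_{e_j}(p)$, for $j\in[h]$ and $p\in A_j$, are then distinct. The values of $g$ at distinct labels are independent, and each contains a given index with probability $\gamma/h$. Hence the number of the client's helpers placed at $s$ has distribution $\mathrm{Bin}(Z,\gamma/h)$.

The total variation distance between $\mathrm{Bin}(Z,\gamma/h)$ and $\mathrm{Poi}(\gamma Z/h)$ is at most $Z\gamma^2/h^2$ [Le Cam, 1960]. So the fraction of served clients is at most
$$\mathbb E\,f_\gamma(\gamma Z/h)+\frac{\gamma^2}{h}+\frac hK+2h^2K^2\eta.$$
By Jensen's inequality, $\mathbb E f_\gamma(\gamma Z/h)\le\mathbb E\hat f_\gamma(\gamma Z/h)\le\hat f_\gamma(\gamma)=\hat\theta_\gamma$. ∎

**Theorem 4.** *Fix $\gamma\ge1$, $\hat\theta_\gamma<\delta\le1$ and $0<\varepsilon<1$. Achieving slack $\langle\delta,n^{1-\varepsilon}\rangle$ is NP-hard. There is also $c>0$ such that achieving slack $\langle\delta,c\Delta\rangle$ is NP-hard on graphs of maximum degree at most $\Delta$, for all sufficiently large $\Delta$. Both statements hold on the line, with a number of clusters that depends only on $\gamma$ and $\delta$.*

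*Proof.* Apply Lemma 4 with $\xi=(\delta-\hat\theta_\gamma)/2$, and then Lemma 3. ∎

Since $\hat\theta_1=\theta_1$ and $\hat\theta_2=\theta_2$, the thresholds $1-1/e$ in Theorem 1 and $1-3/e^2$ in Theorem 3 cannot be raised unless P = NP. The dependence on $\Delta$ in Theorem 2 is also optimal, and it stays optimal for every $\delta>1-1/e$.

### 4.3 Large Demands

The preceding reduction weakens as $\gamma$ grows, because a placement can abandon a few sites and give the others a surplus of helpers. With only two sites, abandoning one loses half of the clients.

An instance of *2-2 set splitting* is a list of four-element sets of $\pm1$ variables. A set is *split* if its variables sum to zero. For some constant $b$, and with each variable in at most $b$ sets, it is NP-hard to distinguish instances in which all sets can be split from those in which at most a $12/13$ fraction can [Guruswami, 2004; Charikar et al., 2005]. This form is stated as Theorem 3.1 in [Spielman and Zhang, 2022].

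We also use the Kolmogorov–Rogozin inequality [Rogozin, 1961]. If $Y_1,\dots,Y_t$ are independent integer variables, none of which takes any value with probability above $1-c$, then their sum takes each value with probability $O(1/\sqrt{ct})$.

**Lemma 5.** *There is an absolute constant $C$ such that, for every $\gamma\ge2$, allocation with two sites is $(1/2+C/\sqrt\gamma)$-hard.*

*Proof.* Let $t=\lfloor\gamma/2\rfloor$. By taking disjoint copies of the set splitting instance, assume that it has at least $4bt^2$ sets. A set meets at most $4b$ sets, so at least half of all ordered $t$-tuples of sets are pairwise disjoint.

The sites are $+1$ and $-1$. For each pairwise disjoint tuple, create one client at each site, adjacent to the $4t$ variables of the tuple. The helpers are the variables that occur in these tuples. If $\gamma$ is odd, add one more helper for each site, adjacent to all clients of that site.

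Suppose an assignment splits all sets. Place each variable at its sign, and each added helper at its own site. Every client then has exactly $\gamma$ helpers at its site. Each tuple has a client at both sites, so the placement is perfect.

Now suppose that at most a $12/13$ fraction of the sets can be split. Read a placement as an assignment of signs, and extend it arbitrarily to the remaining variables. A served client needs at least $2t$ of its $4t$ variables at its site. So both clients of a tuple are served only if its variables sum to zero.

Let $Y_1,\dots,Y_t$ be the sums of $t$ independent, uniformly random sets. Conditioning on disjointness at most doubles a probability. Hence the fraction of served clients is at most
$$\tfrac12+\Pr[Y_1+\dots+Y_t=0].$$
If no value of $Y_1$ has probability above $12/13$, the last term is $O(1/\sqrt t)$ by the Kolmogorov–Rogozin inequality. Otherwise, some value has probability above $12/13$. That value is not zero, so it is at least 2 in absolute value. As $|Y_1|\le4$, we get $|\mathbb EY_1|\ge24/13-4/13>1$. Chebyshev's inequality then bounds the last term by $16/t$. ∎

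**Theorem 5.** *Let $C$ be the constant of Lemma 5. Fix $\gamma\ge2$, $1/2+C/\sqrt\gamma<\delta\le1$ and $0<\varepsilon<1$. Achieving slack $\langle\delta,n^{1-\varepsilon}\rangle$ is NP-hard, even on the line with $k=2$.*

*Proof.* Combine Lemmas 3 and 5. ∎

### 4.4 Discussion

**Slack.** Let $\delta^*_\gamma$ be the supremum of the values $\delta$ for which slack $\langle\delta,n^{1-\varepsilon}\rangle$ is achievable in polynomial time for some $\varepsilon>0$. If P $\ne$ NP, Theorems 3–5 give
$$\delta^*_1=1-\frac1e,\qquad \delta^*_2=1-\frac3{e^2},\qquad \delta^*_\gamma=\frac12+\Theta\!\left(\frac1{\sqrt\gamma}\right).$$
Thus $1/2$ is the largest slack on resource sharing that works for all demands.

**Solution Quality.** The loss of Zeus in the example of Section 1 is essentially unavoidable in the worst case. Unless P = NP, no polynomial-time replacement for the edge cover step attains $\alpha=n^{1-\varepsilon}$ while satisfying 64% of the optimal number of nodes. At 63%, Algorithm 1 attains $\alpha=11$.

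**Runtime.** The hard instances lie on a line and have constant $k$. So neither low dimension nor running time $F(k)\cdot\mathrm{poly}(n)$, for any function $F$, moves the thresholds.

## 5 Conclusion and Future Work

When resource sharing precedes k-median, the achievable cost jumps from a constant or logarithmic factor to an almost linear one as the slack on resource sharing tightens. We have located the jump exactly for one and two neighbors, and up to the constant in the second-order term for large demands.

Three questions remain open. We have not settled the behavior exactly at the thresholds. The exact threshold is unknown for $\gamma\ge3$; for $\gamma=3$ our bounds are $\theta_3\approx0.577$ and $\hat\theta_3\approx0.583$. Finally, we do not know whether the factor $\log k$ in Theorem 3 is needed in general metrics when $\gamma\ge2$.

## Appendix A: Smooth Label Cover

The following construction is the idea of Khot [2002], included to show that regularity and constant degree are preserved. For every $\eta>0$, it is NP-hard to distinguish satisfiable biregular label cover instances from those of value at most $\eta$, with alphabets and degrees depending only on $\eta$ [Arora et al., 1998; Raz, 1998; Feige, 1998]. Take such an instance, and let $T=\lceil1/\eta\rceil$.

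The new left vertices are the tuples $(v_1,\dots,v_T)\in U^T$, labeled by $T$-tuples of labels. For each position $t$ and each original edge $e=(v_t,w)$, join this tuple to the right vertex $(v_1,\dots,v_{t-1},w,v_{t+1},\dots,v_T)$. The map on this edge applies $\pi_e$ in position $t$ and copies the other positions. The new instance is biregular, with constant alphabets and degrees. Its left alphabet can be identified with a cyclic group in any way.

A labeling that satisfies the original instance, applied in each position, satisfies the new one. Conversely, fix $t$ and the vertices in the other positions. Position $t$ of any new labeling then labels the original instance, so the soundness is still at most $\eta$. Finally, two labels that differ in position $t_0$ can have the same image only on edges with $t=t_0$. These form a $1/T\le\eta$ fraction of the edges at each left vertex.
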